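# Finite Variance Is as Good as Gaussian Noise, for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of linear regression under finite-variance noise, at high confidence and for an arbitrary covariate distribution, up to a universal constant factor in the sample size. Suppose some estimator reaches a given accuracy with probability $1-\delta$ from $n\ge\log(1/\delta)$ samples with Gaussian noise. We show that $Cn$ samples give the same accuracy and confidence when the noise is only conditionally centered with the same variance bound. The loss may be any Euclidean seminorm, which covers both the excess risk and the error of a single coefficient. The covariates need not satisfy any moment, small-ball or non-degeneracy condition. Earlier results either impose such a condition or lose a factor of $\log(1/\delta)$. We also show that the equivalence is not computational: matching the Gaussian risk within any constant factors is NP-hard, even for one coefficient.

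## 1 Introduction

In the linear model $Y=\langle\theta,X\rangle+\xi$ with Gaussian noise, least squares is minimax at every confidence level, whatever the distribution of $X$ (El Hanchi, Maddison and Erdogdu, 2024). If the noise is only known to have bounded variance, least squares remains minimax in expectation, again for every design (Mourtada, 2022). At confidence $1-\delta$, however, its error can grow like $\delta^{-1/2}$.

A large literature recovers Gaussian behavior with other estimators. The optimal results in it assume something about the design, usually an equivalence of moments or a small-ball inequality. The constants in these assumptions can grow with the dimension for features as ordinary as histograms and wavelets (Saumard, 2018). The standard method that works for every design takes a median of $\log(1/\delta)$ separate fits, and it can need $\log(1/\delta)$ times as many samples as the Gaussian problem. This leaves the following question open:

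> *Is there any covariate distribution for which finite-variance noise needs substantially more samples than Gaussian noise?*

The answer is no. We prove three results.

1. **Statistical equivalence** (Theorem 2). For every design distribution, every Euclidean loss and every $e^{-n}\le\delta\le1/4$, finite-variance noise with $Cn$ samples is no harder than Gaussian noise with $n$ samples. The estimator does not know the noise level.
2. **A bound for each fixed design** (Theorem 9). The error is controlled by a quantity that depends only on the observed covariates, namely the accuracy that Gaussian least squares would have on a random eighth of them.
3. **Computational inequivalence** (Theorem 11). Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator has the first guarantee, with any constants.

These results concern what is possible in principle. Our estimator is not efficient, and our constants are very large. The loss is an input to the estimator, so the excess risk requires knowing $\mathbb EXX^\top$. The linear model must also be well specified, and Proposition 4 shows that the equivalence is false otherwise.

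### 1.1 Symbols and notations

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $S^+$ for the pseudo-inverse, and $g$ for a standard Gaussian vector independent of the data. The sets $I\cup\{i\}$ and $I\setminus\{i\}$ are written $I+i$ and $I-i$. A *$q$-random subset* of $[n]$ contains each index independently with probability $q$.

The loss is $\|B(\hat\theta-\theta)\|$ for a fixed nonzero matrix $B$ with $d$ columns. Given covariates $x_1,\dots,x_n\in\mathbb R^d$, a set $I\subseteq[n]$ and a level $L\ge1$, let

$$S_I=\sum_{i\in I}x_ix_i^\top,\qquad M(I)=BS_I^+B^\top,\qquad \rho_L(I)=\big(\operatorname{tr}M(I)+L\|M(I)\|\big)^{1/2}.$$

If some row of $B$ lies outside the range of $S_I$, we define both $\rho_L(I)$ and $\|M(I)^{1/2}g\|$ to be $+\infty$.

### 1.2 Related work

**Sub-Gaussian regression.** Gaussian deviation bounds are attainable for mean estimation under a variance assumption alone (Catoni, 2012; Lugosi and Mendelson, 2019). Audibert and Catoni (2011), Lugosi and Mendelson (2020) and Lecué and Lerasle (2020) obtain such bounds in regression under conditions on the design. Bartl and Mendelson (2025) compare general convex learning problems with their Gaussian counterparts under norm equivalence.

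The closest work is El Hanchi, Maddison and Erdogdu (2024). They compute the Gaussian minimax quantile risk for every design. They match it under finite variance when the covariates have four moments and the sample is large in terms of those moments. Several of these papers allow misspecification, which we do not. Tajdini, Lee, Scarlett and Jamieson (2026) study the complementary case of noise with no variance.

| Method | Condition on the design | Loss | Price of confidence |
|---|---|---|---|
| Least squares | none | any $B$ | polynomial in $1/\delta$ |
| Median of fits (Minsker, 2015; Hsu and Sabato, 2016) | none | any $B$ | factor $\log(1/\delta)$ |
| Tournaments and min-max estimators | norm equivalence or small ball | excess risk | Gaussian order, design-dependent constants |
| El Hanchi et al. (2024) | four moments, large $n$ | excess risk | Gaussian order |
| This paper | none | any $B$ | Gaussian order |

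**Distribution-free prediction.** Mourtada, Vaškevičius and Zhivotovskiy (2021) also make no assumption on the covariates. They bound $\mathbb E[Y^2\mid X]$, output a nonlinear predictor, and obtain a rate for the worst design. Here only the noise is bounded in this sense, the signal is arbitrary, and the comparison is made design by design.

**Computation.** Sub-Gaussian mean estimation is possible in polynomial time (Hopkins, 2020). Efficient regression estimators are known under moment conditions on the covariates (Cherapanamjeri et al., 2020; Pensia, Jog and Loh, 2025). Theorem 11 shows that some condition is needed.

**Techniques.** We use several existing ideas.

- The effect of one observation on one data set is measured by its residual times a leverage-type factor. This is the form of Cook's (1977) distance and of the per-instance sensitivity of Wang (2017).
- We smooth by a Lipschitz extension, as in differential privacy (Kasiviswanathan et al., 2013), and by subsample averaging (see Soloff, Barber and Willett, 2024).
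- Averaging truncated sums over Gaussian directions follows Catoni and Giulini (2017), and the choice of scale follows Lepski (1990).
- The hardness proof uses a linearization of Label Cover in the style of Arora et al. (1997), and the self-reduction argument of Selman (1979).

The main new step is the counting argument in Lemma 8.

## 2 Minimax risk at a given confidence

Fix a distribution $P_X$ on $\mathbb R^d$, the matrix $B$, and $\sigma>0$. We observe independent copies of $(X,Y)$ with $X\sim P_X$ and $Y=\langle\theta,X\rangle+\xi$, where $\theta\in\mathbb R^d$ is arbitrary.

**Definition 1 (Minimax radius).** For a class of noise laws, the minimax radius with $n$ samples is the infimum of all $\varepsilon$ such that some estimator satisfies $\mathbb P(\|B(\hat\theta-\theta)\|>\varepsilon)\le\delta$ for every $\theta$ and every law in the class. We denote it by $\mathcal G_n(\delta)$ when $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$. We denote it by $\mathcal F_n(\delta)$ for the class

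$$\mathbb E[\xi\mid X]=0,\qquad \mathbb E[\xi^2\mid X]\le\sigma^2. \tag{1}$$

The noise in (1) may be skewed, and its law may depend on $X$. Clearly $\mathcal G_n(\delta)\le\mathcal F_n(\delta)$. Our main result is the converse.

**Theorem 2 (Finite variance is as good as Gaussian).** There is a universal integer $C$ such that, for all $d$, $P_X$, $B$ and $\sigma$, all $\delta\in(0,1/4]$ and all $n\ge\log(1/\delta)$,

$$\mathcal F_{Cn}(\delta)\le\mathcal G_n(\delta).$$

The estimator uses only the sample, $B$ and $\delta$. Its guarantee continues to hold if an adversary who sees the sample replaces up to $\log(1/\delta)$ responses.

All proofs are in Appendix A.

### 2.1 The Gaussian benchmark

The right-hand side of Theorem 2 has an exact formula. The formula is due to El Hanchi et al. (2024), and we include a short proof in our notation.

**Fact 3.** $\mathcal G_n(\delta)$ is the smallest $\varepsilon$ such that $\mathbb P\big(\sigma\|M([n])^{1/2}g\|>\varepsilon\big)\le\delta$, where the probability is over the covariates and $g$. It is infinite if there is no such $\varepsilon$.

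The difficulty of heavy-tailed regression can therefore be read off from the law of the sample Gram matrix. This remains true when that matrix is often close to singular and the risk is far from $\sigma\sqrt{(d+\log(1/\delta))/n}$.

### 2.2 Limits of the comparison

Neither the restriction on $\delta$ nor the conditional centering can be dropped.

**Proposition 4.** Let $d=1$ and $B=\sigma=1$.

1. If $X\equiv1$, then $\mathcal G_n(\delta)\le\sqrt{2\log(2/\delta)/n}$, while $\mathcal F_m(\delta)\ge R$ whenever $(1+R^2)^{-m}>2\delta$.
2. Replace $\mathbb E[\xi\mid X]=0$ in (1) by $\mathbb E[\xi X]=0$. For all $n$ and $m$ there is a $P_X$ with $\mathcal G_n(1/4)\le2/\sqrt n$ for which the minimax radius with $m$ samples and $\delta=1/4$ is at least $1$.

The first part is an argument of Devroye, Lerasle, Lugosi and Oliveira (2016).

## 3 Sensitivity to one observation

In this section the design $x_1,\dots,x_n$ and the level $L\ge1$ are fixed. For $a\in\mathbb R^d$ let

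$$V_a(I)=\min\Big\{\|c\|^2:\ c\in\mathbb R^n,\ \operatorname{supp}c\subseteq I,\ \sum_ic_ix_i=a\Big\},$$

with $\min\emptyset=\infty$. The minimizer gives the least squares estimate $\sum_ic_iy_i$ of $\langle a,\theta\rangle$, and $V_a(I)=a^\top S_I^+a$ whenever it is finite.

Observation $i$ contributes $c_i\xi_i$ to the error, so one would like to delete the observations for which this product is large. There are two obstacles. First, a deletion changes the other weights and can make new observations influential. Second, the deleted set depends on the noise, so the remaining noise is no longer centered.

We handle both obstacles with a bounded potential whose increments dominate the squared weights. The deleted set is then chosen by optimizing the potential, and the optimality conditions limit how much it can depend on the noise.

### 3.1 Stabilized weights

**Definition 5.** For $J\subseteq[n]$ let

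$$U_a(J)=\max_{D\subseteq J}\big[\min\{V_a(J\setminus D),L\}-|D|\big].$$

Call $J$ *safe* if $V_a(J\setminus D)\le L$ whenever $|D|\le L+1$. For safe $J$, let $D^*$ be the first maximizer above in a fixed ordering of sets, and let $c_a(J)$ be the minimizer in $V_a(J\setminus D^*)$. For unsafe $J$, let $c_a(J)=0$.

Draw $s$ uniformly from $[1/3,2/3]$, and then let $T$ be a $2(1-e^{-s})$-random subset of $[n]$. Define

$$\Phi_a(I)=\mathbb E_T\,U_a(I\cap T),\qquad w_a(I)=\mathbb E_T\,c_a(I\cap T),\qquad p_a(I)=\mathbb P_T(I\cap T\text{ is safe}).$$

The *gain* of an index $i\notin I$ is $\gamma_{a,i}(I)=\Phi_a(I)-\Phi_a(I+i)$.

None of these quantities depends on the responses.

**Lemma 6 (Basic properties).** For every $a$, dropping it from the notation:

1. $w(I)$ is supported on $I$, $\|w(I)\|^2\le L$, and $\sum_iw_i(I)x_i=p(I)\,a$.
2. $w_i(I)^2\le\Phi(I-i)-\Phi(I)$ for $i\in I$, and $0\le\gamma_i(I)\le1$ for $i\notin I$.
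3. If $I$ is $\frac12$-random, then $\mathbb E\exp\big(\frac16\sum_{i\notin I}\gamma_i(I)\big)\le e^L$.
4. If $I$ is $\frac12$-random and $J$ is $\frac18$-random, then $\mathbb P(p(I)<1/2)\le2^{L+2}\,\mathbb P(V(J)>L)$.

Part 3 holds for every design, and it takes the place of a moment assumption on the covariates.

### 3.2 The estimator

Define the *radius of the design* by

$$t=\min\big\{t'\in(0,\infty]:\ \mathbb P_J(\rho_L(J)>t')\le e^{-20L}\big\},\qquad J\text{ a }\tfrac18\text{-random subset of }[n].$$

Suppose $t<\infty$. Let $\Pi$ be the joint law of a standard Gaussian vector $g$ and an independent $\frac12$-random set $I$, and put

$$a=\frac{\sqrt L}{9t}\,B^\top g .$$

Let $\psi(u)=\max\{-1,\min\{1,u\}\}$. For a vector of residuals $r\in\mathbb R^n$, define two functions of $(g,I)$:

$$N(r)=\#\{i\notin I:\ \gamma_{a,i}(I)\,r_i^2\ge100\},\qquad Z(r)=\sum_{i}\psi\big(w_{a,i}(I)\,r_i/10\big).$$

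The first counts the left-out observations that would be influential if added. The second is a truncated version of the least squares error. We say that $r$ is *accepted* if

$$\Psi(r):=\mathbb E_\Pi\big[16^{N(r)}+\cosh Z(r)\big]<e^{7L}.$$

> **Algorithm 1.** *Input:* the data, $B$ and $L$.
>
> 1. Compute $t$. If $t=\infty$, output $0$.
> 2. For $s\in\{2^j:j\in\mathbb Z\}$, let $\Theta_s$ be the set of $\theta'$ such that $\big((y_i-\langle\theta',x_i\rangle)/s'\big)_{i\le n}$ is accepted for every dyadic $s'\ge s$.
> 3. Output a $\hat\theta$ such that $B\hat\theta$ lies in the closure of $B\Theta_s$ for every nonempty $\Theta_s$.

The analysis has a probabilistic half and a deterministic half.

**Lemma 7 (The true residuals are accepted).** Let $\xi_1,\dots,\xi_n$ be independent and centered, with variances at most $\sigma^2$. With probability at least $1-e^{-L}$, the vector $r/s$ is accepted for every dyadic $s\ge\sigma$ and every $r$ that differs from $\xi$ in at most $L$ coordinates.

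**Lemma 8 (Accepted fits agree).** If $r$ and $r'$ are accepted and $r_i-r_i'=\langle v,x_i\rangle$ for all $i$, then $\|Bv\|\le8280\,t$.

**Theorem 9 (Fixed design).** Let $y_i=\langle\theta,x_i\rangle+\xi_i$ with noise as in Lemma 7, and allow up to $L$ responses to be replaced arbitrarily. Algorithm 1 is well defined, and with probability at least $1-e^{-L}$,

$$\|B(\hat\theta-\theta)\|\le C_1\sigma t,\qquad C_1=2\cdot10^4 .$$

Theorem 2 follows because a random subset of an i.i.d. sample is again an i.i.d. sample.

## 4 Case study: a single coefficient

### 4.1 Statistical guarantee

Any lower bound on the sample Gram matrix now gives a sub-Gaussian guarantee.

**Corollary 10.** Let $\delta\le1/4$ and $n\ge\log(1/\delta)$. Suppose that $\mathbb P(S_{[n]}\succeq nH)\ge1-\delta/2$ for some positive definite $H$. Under (1), the estimator of Theorem 2 with $Cn$ samples satisfies, with probability at least $1-\delta$,

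$$\|B(\hat\theta-\theta)\|\le\sigma\sqrt{\frac{\operatorname{tr}(BH^{-1}B^\top)}{n}}+\sigma\sqrt{\frac{2\|BH^{-1}B^\top\|\log(2/\delta)}{n}} .$$

**No dimension in the error.** Suppose $X$ has an invertible second moment matrix $\Sigma$ and satisfies a small-ball inequality with absolute constants. Then $H$ can be a constant multiple of $\Sigma$ once $n\gtrsim d+\log(1/\delta)$ (Koltchinskii and Mendelson, 2015). Taking $B=b^\top$ estimates $\langle b,\theta\rangle$ with error

$$O\Big(\sigma\sqrt{b^\top\Sigma^{-1}b\,\log(1/\delta)/n}\Big).$$

**Comparison with other routes.** Passing through an excess risk bound would put $d+\log(1/\delta)$ in place of $\log(1/\delta)$. A median of least squares fits needs about $d\log(1/\delta)$ samples before its blocks have full rank.

### 4.2 Computational barrier

Under Gaussian noise the optimal estimator solves one linear system. Under finite variance it has no efficient counterpart unless $\mathsf{NP}=\mathsf{RP}$.

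**Theorem 11.** Fix any integer $C\ge1$ and let $\sigma=1$. Suppose a randomized polynomial-time algorithm receives a finitely supported $P_X$, a vector $b$, integers $n\ge\ell\ge2$ and $Cn$ samples, all rational. Suppose that under (1) its output $\hat\alpha$ always satisfies

$$\mathbb P\big(|\hat\alpha-\langle b,\theta\rangle|>C\,\mathcal G_n(e^{-\ell})\big)\le e^{-\ell},$$

where $\mathcal G_n$ is computed for $B=b^\top$. Then $\mathsf{NP}=\mathsf{RP}$.

The reason is that an estimator with failure probability $e^{-\ell}$ must also succeed on samples in which about $\ell/\log R$ prescribed responses are wrong by $R$. Such samples can encode a hard instance.

## 5 Concluding discussion

For $e^{-n}\le\delta\le1/4$, Gaussian noise and conditionally centered finite-variance noise have the same sample complexity in linear regression, up to a universal constant and for every design. Conditions on the covariates are thus unnecessary for statistical optimality in a well-specified model. They are needed to handle misspecification (Proposition 4) and to obtain efficient algorithms (Theorem 11).

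Three questions remain. First, does Theorem 2 hold for every norm? We use the Euclidean structure to choose the distribution of the direction $a$. Second, how small can $C$ be? Third, which designs admit a polynomial-time estimator that matches the Gaussian radius?

## A Proofs of technical results

### Proof of Fact 3

When the rows of $B$ lie in the range of $S=S_{[n]}$, the least squares error $B(\hat\theta-\theta)$ is $\mathcal N(0,\sigma^2M([n]))$ given the design. This proves the upper bound.

For the lower bound, draw $\theta\sim\mathcal N(0,\sigma^2\lambda^{-1}\mathrm{Id})$. The posterior of $B\theta$ is Gaussian with covariance $\sigma^2M_\lambda$, where $M_\lambda=B(S+\lambda\,\mathrm{Id})^{-1}B^\top$. By Anderson's inequality, every estimator has error above $\varepsilon$ with probability at least $\mathbb P(\sigma\|M_\lambda^{1/2}g\|>\varepsilon)$. As $\lambda\to0$, we have $M_\lambda\to M([n])$ if the rows of $B$ lie in the range of $S$, and $\|M_\lambda\|\to\infty$ otherwise. Fatou's lemma completes the proof. ∎

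### Proof of Proposition 4

**Part 1.** The sample mean gives the Gaussian bound. For the lower bound take $\theta=\pm R$, and let $\xi$ equal $\mp R$ with probability $1/(1+R^2)$ and $\pm1/R$ otherwise. This noise has mean $0$ and variance $1$. Under either sign, all $m$ responses vanish with probability $(1+R^2)^{-m}$. On that event, for one of the two signs, the error is at least $R$ with probability at least $1/2$.

**Part 2.** Let $q=1/(4m)$. Let $X=(1-q)/q$ with probability $q$, and $X=1$ otherwise. Since $X\ge1$, Chebyshev's inequality gives $\mathcal G_n(1/4)\le2/\sqrt n$.

Take $\theta=\pm1$, with $\xi=\mp1$ when $X=1$ and $\xi=\pm1$ otherwise. Then $\mathbb E[\xi X]=0$. Under either sign, every observation equals $(1,0)$ with probability at least $3/4$. So for one sign the error is at least $1$ with probability at least $3/8$. ∎

### Proof of Lemma 6

The function $V$ is nonincreasing under inclusion. We first check that

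$$0\le U(J)\le L,\qquad 0\le U(J)-U(J+i)\le1\quad(i\notin J). \tag{2}$$

The first claim follows from the cap at $L$ and the choice $D=\emptyset$. If $D$ is optimal for $J+i$, using $D-i$ for $J$ gives $U(J)\ge U(J+i)$. If $D$ is optimal for $J$, using $D+i$ for $J+i$ gives $U(J+i)\ge U(J)-1$. Since $U\ge0$, every maximizer has $|D|\le L$.

**Part 1.** For safe $J$, the vector $c(J)$ is supported on $J$, has squared norm at most $L$, and satisfies $\sum_ic_i(J)x_i=a$. For unsafe $J$ it is zero. Average over $T$.

**Part 2.** We claim that

$$c_i(J)^2\le U(J-i)-U(J)\qquad\text{for all }J\text{ and }i. \tag{3}$$

By (2), we need only consider safe $J$ and $i\in F:=J\setminus D^*$. As $|D^*+i|\le L+1$, both $V(F)$ and $V(F-i)$ are at most $L$. Let $c$ and $c'$ be their minimizers. The vector $c$ is the point of least norm in an affine space that contains $c'$, and $c'_i=0$. Therefore

$$V(F-i)=\|c\|^2+\|c'-c\|^2\ge V(F)+c_i^2 .$$

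Using $D^*$ in the definition of $U(J-i)$ gives $U(J-i)\ge V(F-i)-|D^*|\ge U(J)+c_i^2$, which is (3).

Now apply (3) to $J=I\cap T$, average over $T$, and use Jensen's inequality. The bounds on $\gamma_i$ follow from (2).

**Part 3.** Let $\tau_1,\dots,\tau_n$ be independent exponential variables with rate $1$, and let $J_s=\{i:\tau_i\le s\}$. Put $\Delta(J)=\sum_{i\notin J}[U(J)-U(J+i)]$. The process $J_s$ is a finite Markov chain. By (2) and the inequality $1-e^{-u}\ge u/2$ on $[0,1]$, its generator applied to $e^U$ equals

$$e^{U(J)}\sum_{i\notin J}\big(e^{U(J+i)-U(J)}-1\big)\le-\tfrac12\Delta(J)\,e^{U(J)}.$$

Hence $\exp\big(U(J_s)+\frac12\int_0^s\Delta(J_u)\,du\big)$ is a supermartingale. Since $0\le U\le L$ and $\Delta\ge0$,

$$\mathbb E\exp\Big(\frac12\int_{1/3}^{2/3}\Delta(J_s)\,ds\Big)\le e^L. \tag{4}$$

Realize $I$ as $J_{\log2}$. Given $I$, and for $s\le2/3<\log2$, the set $J_s$ keeps each element of $I$ independently with probability $2(1-e^{-s})$. For $i\notin I$ we have $\gamma_i(I)\le\mathbb E_T[U(I\cap T)-U((I\cap T)+i)]$. Consequently

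$$\sum_{i\notin I}\gamma_i(I)\le\mathbb E_T\,\Delta(I\cap T)=\mathbb E\Big[3\int_{1/3}^{2/3}\Delta(J_s)\,ds\ \Big|\ I\Big].$$

Divide by $6$, and apply the conditional Jensen inequality and (4).

**Part 4.** Form $J'$ by keeping each element of $I\cap T$ with probability $1/2$. If $I\cap T$ is unsafe with witness $D$, then $J'$ avoids $D$ with probability at least $2^{-(L+1)}$, and in that case $V(J')>L$.

Given $s$, the set $J'$ is $q$-random with $q=(1-e^{-s})/2\ge1/8$. By monotonicity of $V$,

$$\mathbb E[1-p(I)]\le2^{L+1}\,\mathbb P(V(J')>L)\le2^{L+1}\,\mathbb P(V(J)>L).$$

Markov's inequality finishes the proof. ∎

### Proof of Lemma 7

Fix a dyadic $s\ge\sigma$, put $\nu=\sigma^2/s^2\le1$, and fix $(g,I)$. Write $\Gamma=\sum_{i\notin I}\gamma_{a,i}(I)$. By Chebyshev's inequality, index $i$ is counted in $N(\xi/s)$ with probability at most $\nu\gamma_{a,i}(I)/100$. By independence,

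$$\mathbb E_\xi\,16^{N(\xi/s)}\le e^{15\nu\Gamma/100}\le e^{\nu\Gamma/6}\le1+\nu e^{\Gamma/6},$$

where the last step uses convexity in $\nu$.

Next, $e^u\le1+u+u^2$ for $|u|\le1$, and $|\psi(u)-u|\le u^2/4$ for all $u$. So every centered variable $\zeta$ satisfies $\mathbb Ee^{\pm\psi(\zeta)}\le1+\frac54\mathbb E\zeta^2$. Together with $\|w_a(I)\|^2\le L$, this gives

$$\mathbb E_\xi\cosh Z(\xi/s)\le e^{\nu L}\le1+\nu e^L .$$

Integrating over $\Pi$ and using Lemma 6(3), we get $\mathbb E[\Psi(\xi/s)-2]\le2\nu e^L$. Since $\Psi\ge2$, the sum of $\Psi(\xi/s)-2$ over all dyadic $s\ge\sigma$ has nonnegative terms and mean at most $\frac83e^L$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$\Psi(\xi/s)\le2+3e^{2L}<e^{4L}\qquad\text{for all dyadic }s\ge\sigma .$$

Changing at most $L$ coordinates changes $N$ by at most $L$ and $Z$ by at most $2L$. This multiplies $\Psi$ by at most $16^L<e^{3L}$. ∎

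### Proof of Lemma 8

Assume $Bv\ne0$, and put $z_i=\max\{|r_i|,|r'_i|,1\}$. Call a pair $(g,I)$ *clean* if

$$\langle g,Bv\rangle\ge\sqrt L\,\|Bv\|\qquad\text{and}\qquad|w_{a,i}(I)|\,z_i\le10\ \text{ for all }i .$$

We show that clean pairs have probability at least $e^{-13L}$ under $\Pi$, and then choose one that also avoids three rarer events.

**Step 1: a cleaning map.** Given $g$ and $I_0\subseteq[n]$, let $I=F(g,I_0)$ be the first maximizer of

$$\Phi_a(I)-\sum_{i\in I_0\setminus I}\frac{100}{z_i^2}\qquad\text{over }I\subseteq I_0 .$$

Removing an index $i\in I$ does not increase the objective. By Lemma 6(2),

$$w_{a,i}(I)^2\le\Phi_a(I-i)-\Phi_a(I)\le100/z_i^2\qquad(i\in I). \tag{5}$$

Restoring an index $i\in I_0\setminus I$ does not increase it either, so

$$\gamma_{a,i}(I)\,z_i^2\ge100\qquad(i\in I_0\setminus I). \tag{6}$$

**Step 2: counting preimages.** Since gains are at most $1$, every index satisfying (6) has $z_i>1$. It is therefore counted by $N(r)$ or by $N(r')$ at the pair $(g,I)$. The set of counted indices depends on $(g,I)$ but not on $I_0$. Hence, for fixed $g$, each $I$ has at most $2^{N(r)+N(r')}$ preimages $I_0$.

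Draw $g$ conditioned on $\langle g,Bv\rangle\ge\sqrt L\|Bv\|$, an event of probability at least $e^{-3L}$ by Lemma 12(2). Independently draw a $\frac12$-random $I_0$, and let $Q$ be the law of $(g,F(g,I_0))$. A $\frac12$-random set is uniform over all subsets, so

$$\frac{dQ}{d\Pi}\le e^{3L}\,2^{N(r)+N(r')} .$$

Both $r$ and $r'$ are accepted, so Cauchy–Schwarz gives

$$\mathbb E_\Pi\Big(\frac{dQ}{d\Pi}\Big)^2\le e^{6L}\big(\mathbb E_\Pi16^{N(r)}\big)^{1/2}\big(\mathbb E_\Pi16^{N(r')}\big)^{1/2}\le e^{13L}.$$

By (5), and because $w_a(I)$ is supported on $I$, we have $Q(\text{clean})=1$. A second application of Cauchy–Schwarz yields

$$\Pi(\text{clean})\ge e^{-13L}. \tag{7}$$

**Step 3: three rare events.** Acceptance and Markov's inequality give $\Pi(|Z(r)|>23L)\le2e^{-16L}$, and the same holds for $r'$.

Let $J$ be $\frac18$-random. Except with probability $e^{-20L}$, we have $\rho_L(J)\le t$. Given such a $J$, Lemma 12(1) shows that, except with probability $e^{-20L}$ over $g$,

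$$g^\top M(J)g\le2\operatorname{tr}M(J)+80L\|M(J)\|\le81t^2 .$$

In that case $V_a(J)=\frac{L}{81t^2}\,g^\top M(J)g\le L$. Integrating Lemma 6(4) over $g$ gives

$$\Pi\big(p_a(I)<1/2\big)\le2^{L+3}e^{-20L}\le e^{-17L}.$$

**Step 4: conclusion.** Since $4e^{-16L}+e^{-17L}<e^{-13L}$, by (7) there is a clean pair with $|Z(r)|\le23L$, $|Z(r')|\le23L$ and $p_a(I)\ge1/2$. At a clean pair, $\psi$ truncates no term of $Z(r)$ or $Z(r')$. By Lemma 6(1),

$$46L\ \ge\ Z(r)-Z(r')=\frac1{10}\sum_iw_{a,i}(I)\langle v,x_i\rangle=\frac{p_a(I)}{10}\langle a,v\rangle\ \ge\ \frac1{20}\cdot\frac{L\|Bv\|}{9t}.$$

Thus $\|Bv\|\le8280\,t$. ∎

### Proof of Theorem 9

There is nothing to prove if $t=\infty$. Otherwise the sets $\Theta_s$ increase with $s$, and by Lemma 8 the diameter of $B\Theta_s$ is at most $8280\,st$.

Every $r$ with $\|r\|\le1$ is accepted, because then $N(r)=0$ and $|Z(r)|\le\sqrt L/10$. So $\Theta_s$ is nonempty for large $s$, and on any bounded set only finitely many of its defining conditions matter. Since $\Psi$ is upper semicontinuous, $\Theta_s$ is open.

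For nonempty $\Theta_s$, let $\theta_s$ be its first point in a fixed enumeration of $\mathbb Q^d$. If there is a smallest such $s$, output $\theta_s$. Otherwise $B\theta_s$ converges as $s\to0$, and we output $B^+\lim_{s\to0}B\theta_s$. This is a measurable choice that satisfies step 3 of the algorithm.

Let $s$ be the dyadic number in $[\sigma,2\sigma)$. By Lemma 7, $\theta\in\Theta_s$ with probability at least $1-e^{-L}$. On that event $\|B(\hat\theta-\theta)\|\le8280\,st\le C_1\sigma t$. ∎

### Proof of Theorem 2

Run Algorithm 1 on $Cn$ samples with $L=2\log(1/\delta)$. We may assume that $\varepsilon:=\mathcal G_n(\delta)/\sigma$ is finite.

**One block.** Let $M$ be the matrix $M(\cdot)$ of a block of $n$ samples. By Fact 3 and Markov's inequality, with probability at least $1-\sqrt\delta$ the block satisfies $\mathbb P_g(\|M^{1/2}g\|>\varepsilon)\le\sqrt\delta$. Since $\sqrt\delta=e^{-L/4}\le1/2$, Lemma 13 then gives

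$$\rho_L(\text{block})^2\le7\varepsilon^2+28\varepsilon^2=35\varepsilon^2 .$$

Call such a block good.

**A constant number of blocks.** Let $k_2=35C_1^2$ and $k_1=\lceil88+4\log k_2\rceil$. Split $k_1k_2n$ independent samples into $k_2$ groups of $k_1$ blocks. Every group contains a good block, except with probability at most $k_2e^{-k_1L/4}\le e^{-22L}$. In that case Lemma 14 shows that the union of the blocks has $\rho_L\le\varepsilon/C_1$.

**The radius of the design.** Take $C=16k_1k_2$, and let $J$ be a $\frac18$-random subset of $[Cn]$. By the Chernoff bound and $n\ge L/2$,

$$\mathbb P(|J|<k_1k_2n)\le e^{-Cn/64}\le e^{-22L}.$$

Given $J$, the samples it indexes are i.i.d. Jointly over the covariates and $J$, we therefore have

$$\mathbb P\big(\rho_L(J)>\varepsilon/C_1\big)\le2e^{-22L}\le e^{-21L}.$$

By Markov's inequality, $t\le\varepsilon/C_1$ with probability at least $1-e^{-L}$ over the covariates.

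Conditionally on the covariates, the noise satisfies the assumptions of Theorem 9. The error is therefore at most $\sigma\varepsilon=\mathcal G_n(\delta)$, except with probability $2e^{-L}=2\delta^2\le\delta$. ∎

### Proof of Corollary 10

On the event $S_{[n]}\succeq nH$ we have $M([n])\preceq BH^{-1}B^\top/n$. By Fact 3 and Lemma 12(1) with $u=\log(2/\delta)$, the stated bound is at least $\mathcal G_n(\delta)$. Apply Theorem 2. ∎

### Proof of Theorem 11

We construct a randomized polynomial-time *selector*. Given two formulas $\varphi_+$ and $\varphi_-$ of which exactly one is satisfiable, it names that one with probability at least $0.8$.

A selector puts SAT in $\mathsf{RP}$. Amplify it by repetition, fix the variables one at a time by applying it to the two restrictions, and check the final assignment. When both restrictions are satisfiable, either answer will do.

**Constants.** Take $\kappa$ and $K$ from Lemma 15, with $K$ so large that $K^\kappa\ge320C\lambda$, where $\lambda=\lceil7\log K\rceil$. Put $R=K^3$ and $\eta=K^{\kappa-1}/2$. Then $1+R^2\le e^\lambda$ and $CK^2<R/2$.

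**The design.** Reduce each formula $\varphi_s$, $s\in\{+,-\}$, to a Label Cover instance with left vertex set $A_s$. Say that a real array $f$, indexed by a vertex and a label, has *mass* $\alpha$ if

$$\sum_jf(u',j)=\alpha\quad\text{for every right vertex }u',$$

$$\sum_{i:\,\pi_e(i)=j}f(u,i)=f(u',j)\quad\text{for every edge }e=(u,u')\text{ and label }j .$$

The indicator of a labeling that satisfies every edge has mass $1$. By Gaussian elimination, find a rational array $h^s$ of mass $1$ for each instance. If there is none, then $\varphi_s$ is unsatisfiable and we answer $-s$.

The parameter space is the linear space of triples $\theta=(\alpha,f^+,f^-)$ in which both arrays have mass $\alpha$. We identify it with $\mathbb R^d$ through a rational basis, and let $b$ be the functional $\theta\mapsto\alpha$. To draw $X$, choose $s$, then $u\in A_s$, then $i\in[K]$, all uniformly, and let $X$ be the functional $\theta\mapsto f^s(u,i)$.

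Let $m=K\max_s|A_s|$, let $n$ be the least multiple of $K$ with $n\ge16m/\eta$, and let $\ell=5C\lambda n/K+3$. The choice of $K$ gives $\ell+2\le\eta n/16\le n$.

The selector draws $Cn$ covariates and gives the covariate $(s,u,i)$ the response $s\frac R2h^s(u,i)$. It runs the estimator and answers with the sign opposite to that of $\hat\alpha$. By symmetry, assume from now on that $\varphi_+$ is satisfiable and $\varphi_-$ is not.

**The Gaussian radius is at most $K^2$.** Consider any $\theta$ with $\alpha=1$. For $u\in A_-$ let $H_u=\{i:|f^-(u,i)|\ge K^{-2}\}$. Give each right vertex $u'$ a label $j$ with $|f^-(u',j)|\ge1/K$. For every edge $e=(u,u')$, some label in $H_u$ is mapped to this $j$ by $\pi_e$.

Labeling each $u$ uniformly from $H_u$ therefore satisfies, in expectation, a fraction of the edges that is at least

$$\frac1{|A_-|}\sum_u\frac1{|H_u|}\ \ge\ \frac{|A_-|}{\sum_u|H_u|}.$$

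By soundness, $\sum_u|H_u|\ge K^\kappa|A_-|$. So the set of triples $(-,u,i)$ with $i\in H_u$ has probability at least $\eta$.

By the Chernoff bound and a union bound, every set of triples $(-,u,i)$ of probability at least $\eta$ receives at least $\eta n/2$ of $n$ samples, except with probability $2^me^{-\eta n/8}\le e^{-\ell-2}$. On this event, $\theta^\top S_{[n]}\theta\ge\eta n/(2K^4)$ whenever $\langle b,\theta\rangle=1$. Thus $b$ is in the range of $S_{[n]}$, and $b^\top S_{[n]}^+b\le2K^4/(\eta n)$.

Except with total probability $3e^{-\ell-2}\le e^{-\ell}$, Gaussian least squares then has squared error at most $4(\ell+2)K^4/(\eta n)\le K^4$. Hence $\mathcal G_n(e^{-\ell})\le K^2$.

**The selector's sample is not too unlikely.** Let $\chi$ be the indicator of a labeling that satisfies every edge of the $+$ instance, and take

$$\alpha=-\tfrac R2,\qquad f^+=\tfrac R2h^+-R\chi,\qquad f^-=-\tfrac R2h^- .$$

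Both arrays have mass $\alpha$. Call $(+,u,i)$ *marked* if $\chi(u,i)=1$. A random triple is marked with probability $1/(2K)$. The selector's responses have residual $R$ at marked triples and residual $0$ elsewhere.

Consider the model with this $\theta$ in which the noise is $0$ at unmarked triples. At marked triples, let it be $R$ with probability $1/(1+R^2)$ and $-1/R$ otherwise. This model satisfies (1). Since $C\mathcal G_n(e^{-\ell})<R/2$, it gives $\mathbb P(\hat\alpha\ge0)\le e^{-\ell}$.

By Markov's inequality, the selector draws at most $5Cn/K$ marked triples with probability at least $0.9$. Any such sample is at most $(1+R^2)^{5Cn/K}\le e^{\ell-3}$ times as likely under the selector as under the model. So the selector sees $\hat\alpha\ge0$ with probability at most $0.1+e^{-3}<0.2$. Otherwise it correctly answers $+$. ∎

## B Technical lemmas

**Lemma 12 (Standard inequalities).** Let $M\succeq0$.

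1. For $u>0$, $\mathbb P\big(\|M^{1/2}g\|>\sqrt{\operatorname{tr}M}+\sqrt{2u\|M\|}\big)\le e^{-u}$.
2. For $x\ge1$, $\mathbb P(g_1\ge x)\ge\frac{x}{1+x^2}\cdot\frac{e^{-x^2/2}}{\sqrt{2\pi}}\ge e^{-3x^2}$.
3. (Anderson, 1955.) For every vector $v$, $\mathbb P(\|M^{1/2}g+v\|\le\varepsilon)\le\mathbb P(\|M^{1/2}g\|\le\varepsilon)$.
4. (Chernoff.) A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**Lemma 13 (From a Gaussian quantile to trace and norm).** If $M\succeq0$ and $\mathbb P(\|M^{1/2}g\|>\varepsilon)\le\beta\le1/2$, then $\operatorname{tr}M\le7\varepsilon^2$ and $\|M\|\log(1/\beta)\le7\varepsilon^2$.

*Proof.* Assume $M\ne0$ and let $x=\varepsilon/\|M\|^{1/2}$. Projecting on a top eigenvector gives $\mathbb P(|g_1|>x)\le\beta\le1/2$, so $x^2\ge0.45$. By Lemma 12(2), $\beta\ge e^{-3\max\{1,x^2\}}\ge e^{-7x^2}$, which is the second claim.

The variable $g^\top Mg$ has a median at most $\varepsilon^2$, mean $\operatorname{tr}M$, and variance at most $2\|M\|\operatorname{tr}M$. A mean and a median differ by at most one standard deviation, so

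$$\operatorname{tr}M\le\varepsilon^2+\sqrt{2\|M\|\operatorname{tr}M}\le\varepsilon^2+\|M\|+\tfrac12\operatorname{tr}M .$$

Since $\|M\|\le\varepsilon^2/0.45$, the first claim follows. ∎

**Lemma 14 (Pooling).** The function $\rho_L$ is nonincreasing under inclusion. If $I_1,\dots,I_k$ are disjoint and $\rho_L(I_j)\le\rho<\infty$ for all $j$, then $\rho_L(\bigcup_jI_j)\le\rho/\sqrt k$.

*Proof.* When $\rho_L(I)$ is finite, $u^\top M(I)u=V_{B^\top u}(I)$ for all $u$, which gives monotonicity. The minimizing weights of the $k$ sets have disjoint supports, so averaging them gives $M(\bigcup_jI_j)\preceq k^{-2}\sum_jM(I_j)$. Take the trace and the operator norm. ∎

**Lemma 15 (Label Cover; Arora et al., 1998; Raz, 1998).** There is $\kappa\in(0,1]$ such that, for infinitely many constants $K$, a formula $\varphi$ can be mapped in polynomial time to a bipartite graph with a map $\pi_e:[K]\to[K]$ on each edge, in which all left vertices have the same positive degree. A labeling of the vertices satisfies an edge $e$ if $\pi_e$ sends its left label to its right label. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $K^{-\kappa}$ fraction of the edges.
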